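\documentclass[a4paper,aps,prd,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{A critical temperature for Gaussian Gibbs free energy inference\\
in Poisson log-normal deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Minimizing the Gibbs free energy over Gaussian knowledge states is a standard way to infer a field. We show that this method has a phase transition, on one side of which the reconstruction diverges as the data improve. We consider Poisson counts from a log-normal field on the $n$-dimensional torus, with prior spectrum of order $|k|^{-2\alpha}$, seen through a strictly positive point spread function with transfer function of order $|k|^{-t}$. We assume $t>n$, $1/\alpha+1/t<2/n$ and a bounded temperature $T$. For exposure $\kappa\to\infty$ we find an explicit critical temperature $T_c=\kappa^\theta$, such that for every continuous signal (i) the global minimizer recovers the signal if $T/T_c\to0$, and (ii) if $T/T_c\to\infty$, it moves all flux into a vanishing fraction of the sky, and its map tends to $-\infty$ in measure. The standard choice $T=1$ therefore succeeds for $t<4\alpha^2/n-\alpha$ and fails for larger $t$. It also fails for every strictly positive smooth point spread function, such as a Gaussian one, for any $\alpha>n/2$. The exact posterior mean converges in these cases, provided the signal is drawn from the prior and the transfer function has no zeros. The covariance of the Gaussian is unrestricted, and the failure of the map persists for optimal mixtures of $\exp[o((\kappa T)^{n/4\alpha})]$ Gaussians.
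\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
\subsection{Reliability of a knowledge state}

A longer observation should give a better image. Suppose that the prior is correct, that the instrument is perfectly known, and that the exact posterior converges to the true signal. Must the Gaussian closest to this posterior converge as well? If not, which property of the measurement decides? And can the outcome be changed by working at another temperature?

En{\ss}lin and Weig \cite{EW} proposed to infer a field by minimizing the Gibbs free energy $U-TS_\mathrm{B}$ over Gaussian knowledge states, where $U$ is the mean information Hamiltonian and $S_\mathrm{B}$ the entropy. At $T=1$ this is Gaussian variational inference with a full covariance \cite{OA}. Their first application was a log-normal field observed by counting photons through a point spread function (PSF). They pointed out that $T=1$ need not give the best reconstruction, and suggested Gaussian mixtures as a refinement.

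We answer the three questions for this application, in the continuum and under the assumptions listed in Sect.~\ref{sec:model}. The optimal Gaussian need not converge. It can fit the data while turning almost the whole sky dark. Whether this happens is decided by the ratio of the temperature to a critical value, which we compute from the slopes of the prior spectrum and of the transfer function. When the PSF is too smooth, the temperature has to be lowered as the data accumulate, although the model is exactly right.

The remainder of Sect.~\ref{sec:intro} defines the measurement and the energy, and reviews earlier work. In Sect.~\ref{sec:phases} we state and prove the phase transition. Sect.~\ref{sec:examples} compares with the exact posterior and treats two classes of instruments. Gaussian mixtures are the subject of Sect.~\ref{sec:synthesis}, and we conclude in Sect.~\ref{sec:conclusions}.

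\subsection{Poissonian log-normal data}
\label{sec:model}

The sky is the torus $V=(\mathbb R/\mathbb Z)^n$, and integrals without a stated domain run over $V$. We write $e_k(x)=e^{2\pi i k\cdot x}$ for $k\in\mathbb Z^n$, $f_k$ for the Fourier coefficients of $f$, and
\[
[k]=(1+|k|^2)^{1/2},\qquad \|f\|_{H^\sigma}^2=\sum_k[k]^{2\sigma}|f_k|^2 .
\]
As in \cite{EW}, $f^\dagger g$ is the scalar product, $\widehat\rho$ is multiplication by the function $\rho$, and $\widehat D(x)=D(x,x)$ is the diagonal of a covariance.

The prior on the signal $s$ is a centered, real Gaussian field with covariance $Se_k=P_ke_k$. A signal has intensity $e^s$, and its total flux and count rate are
\begin{equation}
I(s)=\int e^s,\qquad \lambda(s)=R*e^s,
\end{equation}
where $R$ is the PSF. The true signal $s_0$ is a fixed continuous function, with intensity $\rho_0$, flux $I_0$ and count rate $\lambda_0$. The data $d$ are a Poisson point process on $V$ with rate $\kappa\lambda_0$, where $\kappa$ is the exposure. Thus $d^\dagger f$ is the sum of $f$ over the detected photons. We assume:
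\begin{enumerate}
\item[(A1)] $c[k]^{-2\alpha}\le P_k\le C[k]^{-2\alpha}$ with $\alpha>n/2$.
\item[(A2)] $R$ is continuous and strictly positive, $\int R=1$, and $|R_k|\le C[k]^{-t}$.
\item[(A3)] $t>n$ and $1/\alpha+1/t<2/n$.
\end{enumerate}
By (A1), prior samples are continuous. The second condition in (A3) follows from the first if $\alpha\ge n$. To prove recovery, but not failure, we also need
\begin{enumerate}
\item[(A4)] $|R_k|\ge c[k]^{-t}$.
\end{enumerate}
The temperature is a deterministic function $T=T(\kappa)\in(0,T_{\max}]$. Positive constants $c,C$ may change from line to line. They depend only on the model, on $s_0$ and on $T_{\max}$, unless a subscript indicates a further dependence. Limits refer to $\kappa\to\infty$.

\subsection{Gibbs free energy}

Up to a constant independent of $s$, the negative log-likelihood is
\begin{equation}
E(s)=\kappa\int(\lambda-\lambda_0)-d^\dagger\log(\lambda/\lambda_0).
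\end{equation}
Let $\pi_T$ be the centered Gaussian measure with covariance $TS$. A knowledge state $q$ is a probability measure on continuous fields, and its Gibbs free energy is
\begin{equation}
\label{eq:G}
G(q)=\av{E}_q+T\,\KL(q\|\pi_T),
\end{equation}
with $\KL$ the Kullback-Leibler divergence. For finitely many pixels this is $U-TS_\mathrm{B}$ plus a constant, and the form \eqref{eq:G} remains meaningful for fields. At $T=1$ it is the divergence of $q$ from the posterior, again up to a constant.

Set $\psi(x)=x-1-\log x$. By the Feldman-H\'ajek theorem \cite{Bog}, a Gaussian $q$ with mean $m$ and covariance $D$ has finite divergence from $\pi_T$ exactly if $m\in H^\alpha$ and $D=TS^{1/2}YS^{1/2}$, with $Y$ positive and invertible and $Y-1$ Hilbert-Schmidt. Then
\begin{equation}
\label{eq:KL}
2T\,\KL(q\|\pi_T)=m^\dagger S^{-1}m+T\,\Tr\,\psi(Y).
\end{equation}
We call a Gaussian a \emph{Gibbs state} if its energy is within $1$ of the infimum of $G$ over all Gaussians. This includes any exact minimizer. Its mean $m$ is the reconstructed map, and the reconstructed intensity is
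\[
\bar\rho=\av{e^s}_q=e^{m+\widehat D/2}.
\]
We use the exact energy \eqref{eq:G}, not the truncated expansions from which \cite{EW} derive their filters.

\subsection{Earlier results}

Gaussian approximation in function space was put on a rigorous footing in \cite{PSSW}. Katsevich and Rigollet \cite{KR} showed that the Gaussian variational mean is more accurate than the posterior mode. They assume a smooth posterior with a non-degenerate peak, and a sample size large compared to the square of the dimension. The Poisson problem with the linear operator inside the exponential, whose Hamiltonian is convex, is analyzed in \cite{AIJZ}.

General theorems give contraction of variational posteriors in the distance between data distributions \cite{ZG,AR}, or consistency when the divergence from the posterior stays bounded \cite{NWGA}. For inverse problems, recovery of the signal is known in the linear case \cite{RS}. The closest non-linear result is that of Zu, Jia and Meng \cite{ZJM}. They shrink the prior as the sample grows, as is common in this field \cite{GN}. Their variational families contain a Gaussian restricted to a neighborhood of the truth, or are mean-field families for a truncated prior. These results do not determine what the unrestricted Gaussian does under a fixed prior.

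Variational inference is known to fail in some models when the approximation is forced to factorize \cite{WT,GJM}. Benefits of $T<1$ were seen numerically for Poisson data with a local response \cite{EFK}, and later for neural networks, where they are called the cold posterior effect \cite{Wen}. An analysis for factorized approximations in linear regression is given in \cite{ORSF}. That a Gaussian cannot follow a curved posterior is also a familiar concern, which motivates geometric variational inference \cite{FLE}.

What we add is that this curvature can destroy consistency without any factorization, together with the location of the boundary. To our knowledge, no such threshold was known for the full Gaussian family in a correctly specified, identifiable inverse problem.

\section{Thermodynamical phases}
\label{sec:phases}
\subsection{Critical temperature}

Two wave numbers govern the problem,
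\begin{equation}
L=\bigl\lceil\kappa^{1/(2\alpha+2t)}\bigr\rceil
\qquad\text{and}\qquad
K=(\kappa T)^{1/4\alpha}.
\end{equation}
We first describe their roles informally. A pattern of contrast one and wave number $k$ costs $|k|^{2\alpha}$ in prior energy and $\kappa|k|^{-2t}$ in misfit. The cheapest such pattern has $|k|\approx L$ and costs $L^{2\alpha}$.

The second scale is due to the Gaussian ansatz. A fluctuation $u$ around the map changes the total flux at second order, by $\frac12\int e^mu^2$. The data determine this flux very precisely. The exact posterior can compensate by a shift that is quadratic in $u$, but a Gaussian cannot. It has to suppress all modes up to wave number $K$, which costs $TK^n$. Modes in dark regions hardly affect the flux, so this cost drops when the intensity is concentrated.

The balance of the two energies is
\begin{equation}
\label{eq:balance}
\frac{TK^n}{L^{2\alpha}}=(1+o(1))\Bigl(\frac{T}{T_c}\Bigr)^{1+n/4\alpha},
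\end{equation}
where
\begin{equation}
\label{eq:Tc}
T_c=\kappa^\theta,\qquad
\theta=\frac{n\,(t_c-t)}{(4\alpha+n)(\alpha+t)},\qquad
t_c=\frac{4\alpha^2}{n}-\alpha .
\end{equation}

\begin{theorem}
\label{thm:main}
Assume (A1)--(A3), let $s_0$ be continuous, and let $0<T\le T_{\max}$. For any choice of Gibbs states the following limits hold in probability over the data.
\begin{enumerate}
\item[(a)] \emph{Cold phase.} If $T/T_c\to0$ and (A4) holds, then $\|\bar\rho-\rho_0\|_1\to0$. Moreover, $m\to s_0$ and $\widehat D\to0$ in measure on $V$.
\item[(b)] \emph{Hot phase.} If $T/T_c\to\infty$, then $\bar\rho\to0$ in measure on $V$, although $\|R*\bar\rho-\lambda_0\|_1\to0$. Moreover, $\|\bar\rho-\rho_0\|_1\to2I_0$, and for every fixed $b\ge0$,
\[
m+b\,\widehat D^{1/2}\to-\infty\quad\text{in measure on }V.
\]
\end{enumerate}
\end{theorem}

The value $2I_0$ is the largest possible distance between two intensities of flux $I_0$. The last statement implies that error bars of any fixed number of standard deviations miss the signal on a fraction of the sky tending to one.

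The proof occupies the rest of this section. We remove the noise, bound the energy of diffuse states from below, construct trial states, and show that states of low energy are close to the truth.

\subsection{Removing the shot noise}

We use the elementary inequalities
\begin{equation}
\label{eq:psi}
(\sqrt x-1)^2\le\psi(x)\le\frac{(x-1)^2}{x},\qquad
|\log x|\le\psi(x)+\sqrt{2\psi(x)}.
\end{equation}
The last one follows from $\psi(e^y)\ge y^2/(2+|y|)$. We also use the standard composition estimate for Sobolev spaces \cite{BCD}. If $f$ takes values in a fixed compact subset of $(0,\infty)$ and $\sigma>0$, then
\begin{equation}
\label{eq:moser}
\|\log f\|_{H^\sigma}\le C(1+\|f\|_{H^\sigma}),
\end{equation}
with $C$ depending on that set and on $\sigma$.

The normalized rates $\ell=\lambda/I$ and $\ell_0=\lambda_0/I_0$ take values between $\min R$ and $\max R$. The misfit of a signal is
\begin{equation}
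\label{eq:B}
B(s)=\int\lambda_0\,\psi(\lambda/\lambda_0)
=I_0\,\psi(I/I_0)+I_0\int\ell_0\,\psi(\ell/\ell_0).
\end{equation}
By \eqref{eq:psi} it dominates $\int(\sqrt\lambda-\sqrt{\lambda_0})^2$, and
\begin{equation}
\label{eq:Bcontrols}
(\sqrt I-\sqrt{I_0})^2\le B,\qquad
\|\lambda-\lambda_0\|_1\le B+2\sqrt{I_0B},\qquad
\|\lambda-\lambda_0\|_2^2\le C(I+I_0)B .
\end{equation}
The noise-free counterpart of $G$ is
\begin{equation}
\bar G(q)=\kappa\av{B}_q+T\,\KL(q\|\pi_T)\ge0 .
\end{equation}
We write $\bar G_*$ for its infimum over all Gaussians.

\begin{lemma}
\label{lem:noise}
There are events of probability tending to one, and numbers $\eta_\kappa=o(L^{2\alpha})$, such that on these events
\[
\tfrac12\bar G(q)-\eta_\kappa\le G(q)\le\tfrac32\bar G(q)+\eta_\kappa
\]
for all knowledge states $q$ simultaneously.
\end{lemma}

\begin{proof}
By (A3) we can fix $r$ with $n/2<r<\min\{t/2,\ \alpha t/(\alpha+t)\}$. Let $\nu=d-\kappa\lambda_0$ and $W=\kappa^{-1/2}\|\nu\|_{H^{-r}}$. Each $|\nu_k|^2$ has mean $\kappa I_0$, so $W^2$ has bounded mean. We work on the event $W\le\log\kappa$.

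With $g=\log(\ell/\ell_0)$ we have
\[
E(s)=\kappa B(s)-(\nu^\dagger1)\log(I/I_0)-\nu^\dagger g .
\]
Since $|\nu^\dagger 1|\le W\sqrt\kappa$, \eqref{eq:psi} gives for large $\kappa$
\[
|(\nu^\dagger1)\log(I/I_0)|\le\tfrac12\kappa I_0\,\psi(I/I_0)+CW^2 .
\]
Next, $|\ell_k|\le|R_k|$ for every signal. Hence $\ell$ is bounded in $H^{t-r}$, and by \eqref{eq:moser} so is $g$, uniformly in $s$. Put $a=r/(t-r)\in(0,1)$. Interpolation and Young's inequality give, for any $\varepsilon>0$,
\[
|\nu^\dagger g|\le W\sqrt\kappa\,\|g\|_{H^r}
\le CW\sqrt\kappa\,\|g\|_2^{1-a}
\le\varepsilon\kappa\|g\|_2^2+C_\varepsilon W^{2/(1+a)}\kappa^{r/t}.
\]
The last term of \eqref{eq:B} is at least $c\|g\|_2^2$, since $\ell$ and $\ell_0$ are bounded above and below. For small $\varepsilon$ we obtain
\[
|E-\kappa B|\le\tfrac12\kappa B+\eta_\kappa,\qquad
\eta_\kappa=C\kappa^{r/t}\log^2\kappa .
\]
This is $o(L^{2\alpha})$ because $r/t<\alpha/(\alpha+t)$. Averaging over $q$ completes the proof.
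\end{proof}

From now on we fix an arbitrary sequence of data sets in these events. All remaining arguments of this section are deterministic in the data. By the lemma, every Gibbs state satisfies
\begin{equation}
\label{eq:budget}
\bar G(q)\le3\bar G_*+o(L^{2\alpha}).
\end{equation}

\subsection{Cost of a diffuse state}
\subsubsection{Curvature of the flux}

No choice of correlations allows a Gaussian to hold its total flux fixed. The following inequality quantifies this without any assumption that the fluctuations are small.

\begin{lemma}
\label{lem:curv}
Let $q$ be a Gaussian state with covariance $D$, and let $w(x)=\av{e^{s(x)}I^{-1/2}}_q$. Then
\[
\av{B}_q\ge\Var_q\sqrt I\ge\frac1{32}\iint w(x)\,w(y)\,D(x,y)^2\,\dd x\,\dd y .
\]
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{eq:Bcontrols}. For the second, expand $s=m+\sum_j\xi_ju_j$, with independent standard normal $\xi_j$ and $D(x,y)=\sum_ju_j(x)u_j(y)$. All averages below exist by Fernique's theorem \cite{Bog}.

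The second derivative of $\sqrt I$ in a direction $u$ is
\[
\frac{\int e^su^2}{2I^{1/2}}-\frac{(\int e^su)^2}{4I^{3/2}}
\ge\frac{\int e^su^2}{4I^{1/2}},
\]
by the Cauchy-Schwarz inequality. For $i,j\le J$ define
\[
\mathcal H_{ij}=\av{\partial_{\xi_i}\partial_{\xi_j}\sqrt I}_q,\qquad
M_{ij}=\int w\,u_iu_j .
\]
Then $\mathcal H\ge M/4\ge0$ as matrices. Gaussian integration by parts gives $\mathcal H_{ij}=\langle\sqrt I\,(\xi_i\xi_j-\delta_{ij})\rangle_q$. Bessel's inequality for the Hermite polynomials of degree two therefore yields
\[
\Var_q\sqrt I\ge\tfrac12\|\mathcal H\|_\HS^2\ge\tfrac1{32}\|M\|_\HS^2 .
\]
As $J\to\infty$, $\|M\|_\HS^2$ tends to the stated integral by bounded convergence.
\end{proof}

\subsubsection{Counting modes}

For $J\ge1$, let $\Pi_J$ be the projection onto the modes with $|k|_\infty\le J$. Its rank $N_J$ lies between $J^n$ and $(3J)^n$. We call a Gaussian state \emph{$a$-diffuse} if the set $\{\bar\rho\ge a\}$ has volume at least $a$.

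\begin{proposition}
\label{prop:lower}
For every $a\in(0,1)$ there is $c_a>0$ such that, whenever $K\ge1$, every $a$-diffuse Gaussian state has $\bar G(q)\ge c_aTK^n$.
\end{proposition}

\begin{proof}
Let $\varepsilon=\av{B}_q$. By \eqref{eq:Bcontrols},
\[
\|\sqrt{I_0}\,w-\bar\rho\|_1
\le\av{\sqrt I\,|\sqrt I-\sqrt{I_0}|}_q
\le\varepsilon+\sqrt{I_0\varepsilon}.
\]
If the right side exceeds $a^2/4$, then $\bar G\ge\kappa\varepsilon\ge c_a\kappa$. This suffices, because $TK^n\le TK^{4\alpha}\le T_{\max}^2\kappa$.

Otherwise Markov's inequality shows that the set $\Gamma=\{\sqrt{I_0}\,w\ge a/2\}$ has volume at least $a/2$. Let $1_\Gamma$ denote multiplication by its indicator. Lemma~\ref{lem:curv} gives
\begin{equation}
\label{eq:HSbound}
\av{B}_q\ge c_a\|1_\Gamma D1_\Gamma\|_\HS^2 .
\end{equation}

The operator $1_\Gamma\Pi_K1_\Gamma$ has rank at most $N_K$, norm at most one, and trace $|\Gamma|N_K\ge aN_K/2$. So at least $aN_K/4$ of its eigenvalues are at least $a/4$. Since $S\ge cK^{-2\alpha}\Pi_K$, the operator $1_\Gamma S1_\Gamma$ has at least $aK^n/4$ real orthonormal eigenfunctions $f_j$, supported in $\Gamma$, with eigenvalues $\mu_j\ge c_aK^{-2\alpha}$.

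Under $\pi_T$ the variables $f_j^\dagger s$ are independent, with variances $T\mu_j$. Under $q$ their variances are $v_j=f_j^\dagger Df_j$. The divergence decreases under marginalization, and it is superadditive when the reference measure is a product. Together with \eqref{eq:HSbound} this gives
\[
\bar G(q)\ge\sum_j\Bigl[c_a\kappa v_j^2+\frac T2\,\psi\Bigl(\frac{v_j}{T\mu_j}\Bigr)\Bigr].
\]
If $v_j\le T\mu_j/2$, the second term is at least $\psi(1/2)\,T/2$. If not, the first is at least $c_a\kappa T^2K^{-4\alpha}=c_aT$. Summing over $j$ proves the claim.
\end{proof}

\subsection{Trial states}
\subsubsection{Prescribed intensity}

For positive trace class operators let $\Lambda(A)=\Tr\log(1+A)$. This function is monotone. It is also subadditive, because
\[
\Lambda(A+A')-\Lambda(A)=\Lambda\bigl(A'^{1/2}(1+A)^{-1}A'^{1/2}\bigr)\le\Lambda(A').
\]
In operator products, $R$ denotes convolution with the PSF.

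\begin{lemma}
\label{lem:trial}
Let $\rho$ be smooth and strictly positive with $\int\rho=I_0$, and set
\[
A_1=\kappa\,S^{1/2}\widehat\rho\,R^\dagger R\,\widehat\rho\,S^{1/2},\qquad
A_2=K^{2\alpha}S^{1/2}\widehat\rho\,S^{1/2}.
\]
With a constant $C$ that does not depend on $\rho$,
\[
\bar G_*\le C\Bigl[1+\|\log\rho\|_{H^\alpha}^2+\kappa\|R*(\rho-\rho_0)\|_2^2
+T\Lambda(A_1)+T\Lambda(A_2)\Bigr].
\]
\end{lemma}

\begin{proof}
Let $A=A_1+A_2$, and take the Gaussian $q$ with
\[
Y=(1+A)^{-1},\qquad D=TS^{1/2}YS^{1/2},\qquad m=\log\rho-\widehat D/2 .
\]
Then $\bar\rho=\rho$. Since $D\le TS$, we have $|D(x,y)|\le v:=T_{\max}\sum_kP_k$. With $Z=1-Y=AY$, inspection of eigenvalues shows that each of
\begin{equation}
\label{eq:three}
\Tr\,\psi(Y),\qquad \Tr\,Z,\qquad \|Z\|_\HS^2
\end{equation}
is at most $\Lambda(A)\le\Lambda(A_1)+\Lambda(A_2)$.

\emph{Prior energy.} We have $\widehat D=T\sum_kP_k-T\delta$, where $\delta$ is the diagonal of $S^{1/2}ZS^{1/2}$. Its Fourier coefficients are $\delta_j=\sum_l(P_{l+j}P_l)^{1/2}Z_{l+j,l}$. At least one of $|l|$ and $|l+j|$ is no smaller than $|j|/2$, so $\sum_lP_{l+j}P_l\le C[j]^{-2\alpha}$. The Cauchy-Schwarz inequality gives $\|\delta\|_{H^\alpha}^2\le C\|Z\|_\HS^2$. By \eqref{eq:KL} and \eqref{eq:three},
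\[
T\,\KL(q\|\pi_T)\le C\bigl[1+\|\log\rho\|_{H^\alpha}^2+T\Lambda(A)\bigr].
\]

\emph{Mean misfit.} Let $\bar\lambda=R*\rho$ and $X(y)=\lambda(y)/\bar\lambda(y)$, so that $\av{X}_q=1$. Then
\[
\av{B}_q=\int\lambda_0\,\psi(\bar\lambda/\lambda_0)+\int\lambda_0\av{\psi(X)}_q .
\]
Both $\bar\lambda$ and $\lambda_0$ lie between $I_0\min R$ and $I_0\max R$. By \eqref{eq:psi}, the first term is at most $C\|R*(\rho-\rho_0)\|_2^2$.

\emph{Fluctuations.} Fix $y$. With $u=s-m$ and the probability density $r(x)=R(y-x)\rho(x)/\bar\lambda(y)$, we have $X=\int r\,e^{u-\widehat D/2}$. Jensen's inequality gives $\log X\ge\xi-v/2$, where $\xi=\int ru$.

If $X\ge e^{-1-v/2}$, then $\psi(X)\le C(X-1)^2$. Otherwise $\xi<-1$, and $\psi(X)\le-\log X\le(1+v/2)\xi^2$. Furthermore,
\[
\av{\xi^2}_q=\iint r(x)r(x')D(x,x')\le\iint r(x)r(x')\bigl(e^{D(x,x')}-1\bigr)=\Var_qX .
\]
Hence $\av{\psi(X)}_q\le C\,\Var_qX\le C\,\Var_q\lambda(y)$.

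We now integrate over $y$, using $e^D-1\le D+CD^2$ for the values of the kernel and the boundedness of $R$. Since $K^{4\alpha}=\kappa T$,
\begin{align*}
\int\Var_q\lambda(y)\,\dd y
&\le\Tr(R\widehat\rho D\widehat\rho R^\dagger)+C\,\Tr(\widehat\rho D\widehat\rho D)\\
&=\frac T\kappa\Bigl[\Tr(A_1Y)+C\,\Tr\bigl((Y^{1/2}A_2Y^{1/2})^2\bigr)\Bigr].
\end{align*}
As $0\le Y^{1/2}A_2Y^{1/2}\le1$, the bracket is at most $C\,\Tr(AY)\le C\Lambda(A)$. Adding the three contributions proves the lemma.
\end{proof}

\subsubsection{Smooth and granular intensities}

We now choose $\rho$, once as a smoothed copy of the truth, and once with its flux collected in grains at spacing $1/L$.

\begin{proposition}
\label{prop:upper}
One always has $\bar G_*\le o(L^{2\alpha})+CTK^n$. If $T/T_c\to\infty$, then $\bar G_*=o(TK^n)$.
\end{proposition}

\begin{proof}
Let $\chi$ be smooth, even, supported in $(-1/2,1/2)^n$, and equal to one near the origin. Define $\rho_1$ by $(\rho_1)_k=\chi(k/L)(\rho_0)_k$. This is an approximate identity, so $\rho_1\to\rho_0$ uniformly. Dominated convergence gives $L^{-\alpha}\|\rho_1\|_{H^\alpha}\to0$, and by \eqref{eq:moser} also $\|\log\rho_1\|_{H^\alpha}=o(L^\alpha)$.

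Fix a smooth, strictly positive function $\Phi$ on $V$ with $\int\Phi=1$, and put
\[
\rho=\rho_1\Phi_L,\qquad \Phi_L(x)=\Phi(Lx).
\]
Both $\rho_1-\rho_0$ and $\rho_1(\Phi_L-1)$ contain only modes with $|k|\ge cL$. Hence $\int\rho=I_0$, and (A2) gives
\[
\kappa\|R*(\rho-\rho_0)\|_2^2\le CL^{2\alpha}\|\rho-\rho_0\|_2^2 .
\]
Also $\|\log\Phi_L\|_{H^\alpha}\le L^\alpha\|\log\Phi\|_{H^\alpha}$. The first three terms in Lemma~\ref{lem:trial} are therefore $o(L^{2\alpha})$ if $\Phi=1$, and at most $C_\Phi L^{2\alpha}$ in general.

The $j$-th singular values of $R$ and $S^{1/2}$ are $O(j^{-t/n})$ and $O(j^{-\alpha/n})$. By the inequality $\sigma_{2j-1}(XX')\le\sigma_j(X)\sigma_j(X')$ for singular values, the $j$-th eigenvalues of $A_1$ and $A_2$ are at most
\[
C_\Phi\,\kappa\,j^{-2(\alpha+t)/n}\qquad\text{and}\qquad C_\Phi K^{2\alpha}j^{-2\alpha/n}.
\]
For $p>1$ and all $z>0$, comparison with an integral gives $\sum_{j\ge1}\log(1+zj^{-p})\le C_pz^{1/p}$. Thus
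\[
\Lambda(A_1)\le C_\Phi L^n=o(L^{2\alpha}),\qquad \Lambda(A_2)\le C_\Phi K^n .
\]
The choice $\Phi=1$ proves the first claim.

Now let $T/T_c\to\infty$. By \eqref{eq:balance}, $L^{2\alpha}=o(TK^n)$, and in particular $K/L\to\infty$. It remains to improve the bound on $\Lambda(A_2)$. We show that, with $\gamma=n/2\alpha<1$ and $C$ independent of $\Phi$,
\begin{equation}
\label{eq:weyl}
\limsup K^{-n}\Lambda(A_2)\le C\int\Phi^\gamma .
\end{equation}
This is a bound of Weyl type, compare \cite{BS}. We derive it by the coherent state argument of Berezin and Lieb \cite{Ber,Lieb}.

Let $J$ run over the numbers $2^jK\ge1$ with $j\in\mathbb Z$. By (A1), $S\le C\sum_JJ^{-2\alpha}\Pi_J$. The operator $A_2$ has the same non-zero eigenvalues as $K^{2\alpha}\widehat\rho^{\,1/2}S\widehat\rho^{\,1/2}$. Monotonicity and subadditivity give
\[
\Lambda(A_2)\le\sum_J\Lambda\bigl(C2^{-2\alpha j}\,\Pi_J\widehat\rho\,\Pi_J\bigr).
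\]
The unit vectors $\phi_z=N_J^{-1/2}\sum_{|k|_\infty\le J}e_k(\cdot-z)$ satisfy
\[
\Pi_J=N_J\int\phi_z\phi_z^\dagger\,\dd z,\qquad
\phi_z^\dagger\widehat\rho\,\phi_z=(F_J*\rho)(z),
\]
where $F_J=|\phi_0|^2$ is the Fej\'er kernel. We evaluate each trace with these vectors and apply Jensen's inequality to the spectral measure of $\phi_z$. Since $\rho\le C\Phi_L$, the result is
\[
K^{-n}\Lambda(A_2)\le3^n\sum_J2^{jn}\int\log\bigl(1+C2^{-2\alpha j}F_J*\Phi_L\bigr).
\]
By Jensen's inequality again, the $j$-th term is at most $2^{jn}\log(1+C2^{-2\alpha j})$. This is summable over $\mathbb Z$ because $2\alpha>n$.

For fixed $j$ we have $J/L\to\infty$. The Fourier coefficient of $F_J$ at $Lk$ is $\prod_{i}(1-L|k_i|/(2\lfloor J\rfloor+1))_+$, which tends to one for each $k$. As $\Phi$ is smooth, $F_J*\Phi_L-\Phi_L\to0$ uniformly. Dominated convergence yields
\[
\limsup K^{-n}\Lambda(A_2)\le3^n\int\sum_{j\in\mathbb Z}2^{jn}\log\bigl(1+C2^{-2\alpha j}\Phi\bigr).
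\]
Splitting the sum where $2^{2\alpha j}=C\Phi(x)$ bounds it by $C\Phi(x)^\gamma$. This proves \eqref{eq:weyl}.

We have shown that $\limsup\bar G_*/(TK^n)\le C\int\Phi^\gamma$ for every $\Phi$. Take $\Phi=\varepsilon+(1-\varepsilon)\Phi'$, where $\Phi'$ is a smooth probability density supported on a set of volume $\varepsilon$. H\"older's inequality gives $\int\Phi^\gamma\le\varepsilon^\gamma+\varepsilon^{1-\gamma}$, which is arbitrarily small.
\end{proof}

\subsection{Stability at low energy}

Conversely, no appreciable distortion of the signal costs much less than $L^{2\alpha}$. We have no uniform bound on the reconstructed field, so the exponential cannot be linearized. We magnify the sky around a random point instead.

\begin{proposition}
\label{prop:stab}
Assume also (A4). If Gaussian states $q$ satisfy $\bar G(q)=o(L^{2\alpha})$, then $\av{\|e^s-\rho_0\|_1}_q\to0$, and $m\to s_0$ and $\widehat D\to0$ in measure.
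\end{proposition}

\begin{proof}
With white noise $\xi$, a sample of $q$ can be written as $s=\zeta+h$, where
\[
\zeta=\sqrt T\,S^{1/2}\xi,\qquad h=m+\sqrt T\,S^{1/2}(Y^{1/2}-1)\xi .
\]
By \eqref{eq:KL} and \eqref{eq:psi}, $\av{h^\dagger S^{-1}h}\le2T\,\KL(q\|\pi_T)$. This is the Gaussian case of Talagrand's transport inequality \cite{Tal}. The hypothesis therefore gives
\begin{equation}
\label{eq:small}
L^{-2\alpha}\av{\|h\|_{H^\alpha}^2}\to0,\qquad L^{2t}\av{B}\to0 .
\end{equation}
By \eqref{eq:Bcontrols}, $\av{|I-I_0|}\to0$, and $L^t\|\lambda-\lambda_0\|_2\to0$ in probability.

Let $z$ be uniform on $V$ and independent of $\xi$. On the open unit ball $\mathbb B\subset\mathbb R^n$ define $s_z(y)=s(z+y/L)$, and similarly $h_z$. Probabilities in this proof refer to the pair $(\xi,z)$.

\emph{The magnified field is nearly a polynomial.} Fix a smooth cutoff $\chi$ of compact support that equals one on $\mathbb B$. For $|\omega|>1$ let $g_\omega(y)=e^{2\pi i\omega\cdot y}$. For $|\omega|\le1$ let $g_\omega$ be this function minus its Taylor polynomial of degree $\lceil\alpha\rceil-1$. In both cases
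\[
\|\chi g_\omega\|_{H^\alpha(\mathbb R^n)}\le C|\omega|^\alpha .
\]
The function $\sum_kh_ke_k(z)g_{k/L}$ differs from $h_z$ by a real polynomial of degree less than $\lceil\alpha\rceil$. By the Sobolev embedding and the orthogonality of the $e_k(z)$,
\[
\int\sup_{\mathbb B}\Bigl|\sum_kh_ke_k(z)g_{k/L}\Bigr|^2\dd z
\le C\sum_k|h_k|^2|k/L|^{2\alpha}\le CL^{-2\alpha}\|h\|_{H^\alpha}^2 .
\]
The field $\zeta$ is $\sqrt T$ times a continuous prior sample, so its oscillation on $z+\mathbb B/L$ tends to zero in probability. Hence there are random polynomials $Q$ of degree less than $\lceil\alpha\rceil$ with
\begin{equation}
\label{eq:poly}
\sup_{\mathbb B}|s_z-Q|\to0\quad\text{in probability.}
\end{equation}

\emph{Its exponential has the right local averages.} Let $\varphi\in C_c^\infty(\mathbb B)$. By (A4), its Fourier transform at $\pm k/L$ has modulus at most $C_\varphi[k/L]^{-t}\le C_\varphi L^t|R_k|$. Parseval's identity gives
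\[
\int\Bigl|\int_{\mathbb B}\varphi(y)\,(e^s-\rho_0)(z+y/L)\,\dd y\Bigr|^2\dd z
\le C_\varphi L^{2t}\|\lambda-\lambda_0\|_2^2 .
\]
Since $\rho_0$ is continuous,
\begin{equation}
\label{eq:weak}
\int_{\mathbb B}\varphi\,e^{s_z}\to\rho_0(z)\int_{\mathbb B}\varphi\quad\text{in probability.}
\end{equation}

\emph{The polynomial becomes constant.} For each ball in $\mathbb B$ with rational center and radius, choose a non-zero test function $\varphi\ge0$ supported in it. Every sequence of exposures has a subsequence along which \eqref{eq:poly} and these countably many limits \eqref{eq:weak} hold almost surely. Along it, almost surely, $\int\varphi e^Q\to\rho_0(z)\int\varphi$ for all chosen $\varphi$.

Suppose that the norms $\|Q\|=\sup_{\mathbb B}|Q|$ were unbounded. Along a further subsequence, $\|Q\|\to\infty$ and $Q/\|Q\|$ would converge to a non-zero polynomial. On some rational ball, $Q$ would then tend uniformly to $+\infty$ or to $-\infty$. The corresponding integral would tend to $\infty$ or to $0$, a contradiction.

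So the polynomials are bounded. Any limit point $Q_*$ satisfies $\int\varphi\,(e^{Q_*}-\rho_0(z))=0$ for all chosen $\varphi$, and therefore equals the constant $s_0(z)$. Evaluating \eqref{eq:poly} at $y=0$, we conclude that $s(z)-s_0(z)\to0$ in probability.

Bounded convergence now gives
\[
\av{\|e^s-\rho_0\|_1}=2\av{\int(\rho_0-e^s)_+}+\av{I}-I_0\to0 .
\]
Finally, for given $z$, the variable $s(z)$ is normal. It can lie within $\varepsilon$ of $s_0(z)$ with probability above $3/4$ only if $|m(z)-s_0(z)|\le\varepsilon$ and $\widehat D(z)\le\varepsilon^2$. This gives the convergence in measure.
\end{proof}

\subsection{Minimizing}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By \eqref{eq:balance}, $TK^n=o(L^{2\alpha})$. Proposition~\ref{prop:upper} and \eqref{eq:budget} give $\bar G(q)=o(L^{2\alpha})$. Now apply Proposition~\ref{prop:stab}, and note that $\|\bar\rho-\rho_0\|_1\le\av{\|e^s-\rho_0\|_1}_q$.

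(b) Here $L^{2\alpha}=o(TK^n)$ and $K\to\infty$. Proposition~\ref{prop:upper} and \eqref{eq:budget} give
\begin{equation}
\label{eq:hot}
\bar G(q)=o(TK^n).
\end{equation}
By Proposition~\ref{prop:lower}, for each $a\in(0,1)$ the state is eventually not $a$-diffuse. This says that $\bar\rho\to0$ in measure.

Since $TK^n\le C\kappa$, \eqref{eq:hot} also gives $\av{B}_q\to0$. By \eqref{eq:Bcontrols}, $\|R*\bar\rho-\lambda_0\|_1\to0$, and in particular $\int\bar\rho\to I_0$. Therefore
\[
\|\bar\rho-\rho_0\|_1=\int\bar\rho+I_0-2\int\min(\bar\rho,\rho_0)\to2I_0 .
\]
The last claim follows from $m+b\widehat D^{1/2}\le\log\bar\rho+b^2/2$.

These limits hold along every sequence of data in the events of Lemma~\ref{lem:noise}, and hence in probability.
\end{proof}

\section{Application examples}
\label{sec:examples}
\subsection{Exact posterior and maximum a posteriori}

The hot phase is not caused by a lack of information. The first part of the next statement is Doob's classical argument \cite{Doob}.

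\begin{proposition}
\label{prop:exact}
(a) Assume (A1), (A2) and $R_k\ne0$ for all $k$, and let $s_0$ be drawn from the prior. Averaged over signal and data, $\|\av{s}_{(s|d)}-s_0\|_2^2\to0$.

(b) Assume (A1)--(A4), and let $s_0$ be continuous. Let $m$ minimize the Hamiltonian $E(s)+\frac12s^\dagger S^{-1}s$ to within $1$. Then, in probability, $m\to s_0$ in measure and $\|e^m-\rho_0\|_1\to0$.
\end{proposition}

\begin{proof}
(a) Let the photons arrive in time, so that the data at exposure $\kappa$ are those received before time $\kappa$. The arrival times carry no further information on the signal, so the posterior mean is a martingale in $\kappa$. By the law of large numbers, $d_k/\kappa\to R_k(\rho_0)_k$ almost surely. The complete data thus determine $s_0$. The claim follows from martingale convergence in mean square at each $x$, and dominated convergence in $x$.

(b) This is the case $T=0$ of the preceding proofs, with $\bar G$ replaced by $\kappa B(m)+\frac12m^\dagger S^{-1}m$. The pointwise bound in the proof of Lemma~\ref{lem:noise} and the trial field $\log\rho_1$ of Proposition~\ref{prop:upper} show that this quantity is $o(L^{2\alpha})$. The proof of Proposition~\ref{prop:stab} then applies with $\zeta=0$ and $h=m$.
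\end{proof}

\subsection{Power-law point spread functions}

The exponent $\theta$ in \eqref{eq:Tc} has the sign of $t_c-t$. Theorem~\ref{thm:main} therefore has the following consequence.

\begin{corollary}
Assume (A1)--(A4), and fix any $T>0$. For every continuous signal, the conclusions of Theorem~\ref{thm:main}(a) hold if $t<4\alpha^2/n-\alpha$. Those of Theorem~\ref{thm:main}(b) hold if $t>4\alpha^2/n-\alpha$.
\end{corollary}

An example is the Mat\'ern PSF, $R_k=(1+l^2|k|^2)^{-t/2}$ with width $l>0$ and $t>n$. It is a mixture of heat kernels, and hence strictly positive. For an Ornstein-Uhlenbeck prior on the circle ($n=\alpha=1$) the threshold is $t_c=3$. For a Whittle prior on a two-dimensional sky ($n=\alpha=2$) it is $t_c=6$.

Take the latter prior with $t=8$, so that $T_c=\kappa^{-1/25}$. The posterior mode converges to the signal, and so does the Gibbs map at any temperature $T\ll\kappa^{-1/25}$. The Gibbs map at $T=1$ diverges. Thus the ranking of variational mean and mode known in finite dimension \cite{KR} can be reversed for fields.

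\subsection{Smooth point spread functions}

The hot phase needs only an upper bound on the transfer function. For a smooth PSF, (A2) and (A3) hold for all large $t$, and $\theta\to-n/(4\alpha+n)$ as $t\to\infty$.

\begin{corollary}
Assume (A1), and let $R$ be infinitely differentiable and strictly positive with $\int R=1$. Suppose that $\kappa^{-\eta}\le T\le T_{\max}$ for some $\eta<n/(4\alpha+n)$. Then the conclusions of Theorem~\ref{thm:main}(b) hold for every continuous signal.
\end{corollary}

This covers a periodized Gaussian PSF of any width at $T=1$. Its transfer function has no zeros. For signals drawn from the prior, the mean squared error of the exact posterior mean therefore tends to zero. By Fatou's lemma, that of any measurable choice of Gibbs map tends to infinity.

\section{Information synthesis}
\label{sec:synthesis}

The refinement suggested in \cite{EW} is to combine several Gaussians, with weights that minimize the Gibbs energy. We give the mixture more freedom and optimize all weights, means and covariances. Even then the map diverges, unless the number of components is extremely large.

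\begin{theorem}
Assume (A1)--(A3), let $s_0$ be continuous, and let $T\le T_{\max}$ and $T/T_c\to\infty$. Let $q$ minimize $G$ to within $1$ over all mixtures of at most $N$ Gaussians, where
\[
\log N=o\bigl((\kappa T)^{n/4\alpha}\bigr).
\]
Then, in probability over the data, $\av{s}_q\to-\infty$ in measure on $V$, and $\av{\|e^s-\rho_0\|_1}_q\to2I_0$.
\end{theorem}

\begin{proof}
Single Gaussians are among the competitors, so \eqref{eq:budget} and \eqref{eq:hot} remain valid. Write $q=\sum_ip_iq_i$. From $q\ge p_iq_i$ we get
\[
\KL(q\|\pi_T)\ge\sum_ip_i\,\KL(q_i\|\pi_T)-\log N,
\]
the known limit on what a mixture can gain \cite{JJ}. Hence $\sum_ip_i\bar G(q_i)=o(TK^n)$. By Proposition~\ref{prop:lower}, the total weight of the $a$-diffuse components tends to zero for each $a$.

Let $z$ be uniform on $V$. Under a component that is not $a$-diffuse, Markov's inequality bounds the probability of $e^{s(z)}>\varepsilon$ by $a+a/\varepsilon$. As $a$ is arbitrary, $s(z)\to-\infty$ in probability under $q$.

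As before, $\av{I}_q\to I_0$, and so
\[
\av{\|e^s-\rho_0\|_1}_q=\av{I}_q+I_0-2\av{\int\min(e^s,\rho_0)}_q\to2I_0 .
\]
Finally, for every $b>0$,
\[
\av{s(x)}_q\le\av{e^{s(x)}}_q-b\;q\{s(x)<-b\}.
\]
The first term has bounded integral over $V$, and the probability in the second tends to one in measure. Since $b$ is arbitrary, $\av{s}_q\to-\infty$ in measure.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For Poisson log-normal deconvolution under (A1)--(A4), we have located the boundary between success and failure of the minimal Gibbs free energy principle with Gaussian states. It results from three facts:
\begin{enumerate}
\item A Gaussian with a diffuse intensity has an energy of at least order $T(\kappa T)^{n/4\alpha}$, because it cannot follow the curved surface of constant flux.
\item When this energy dominates, all but an arbitrarily small fraction of it can be saved by collecting the flux in grains.
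\item Such grains cost an energy of order $\kappa^{\alpha/(\alpha+t)}$, and no appreciable distortion of the signal is cheaper in order of magnitude.
\end{enumerate}
The two energies are equal at $T_c$. For $t>t_c$ the critical temperature falls with the exposure, and cooling becomes necessary for recovery. Convergence of the predicted count rate gives no assurance, since it also holds in the hot phase.

The results concern global minimizers of the exact energy, for a continuous field with a known spectrum and without background counts. They do not describe local minima, truncated filters, fixed pixel grids, or schemes that tie the covariance to the Fisher metric. They are asymptotic and do not say at which exposure the hot phase sets in. We have not treated the window in which $T/T_c$ stays of order one, nor the calibration of error bars in the cold phase. We also leave open what happens when the spectrum is inferred together with the signal, since the energy of a diffuse state can then be lowered by underestimating the power.

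\begin{thebibliography}{99}
\bibitem{EW} T.~A. En{\ss}lin and C.~Weig, \emph{Inference with minimal Gibbs free energy in information field theory}, Phys. Rev. E \textbf{82}, 051112 (2010).
\bibitem{OA} M.~Opper and C.~Archambeau, Neural Comput. \textbf{21}, 786 (2009).
\bibitem{Bog} V.~I. Bogachev, \emph{Gaussian Measures} (AMS, 1998).
\bibitem{PSSW} F.~J. Pinski, G.~Simpson, A.~M. Stuart, and H.~Weber, SIAM J. Math. Anal. \textbf{47}, 4091 (2015).
\bibitem{KR} A.~Katsevich and P.~Rigollet, \emph{On the approximation accuracy of Gaussian variational inference}, arXiv:2301.02168.
\bibitem{AIJZ} S.~Arridge, K.~Ito, B.~Jin, and C.~Zhang, \emph{Variational Gaussian approximation for Poisson data}, arXiv:1709.05885.
\bibitem{ZG} F.~Zhang and C.~Gao, Ann. Statist. \textbf{48}, 2180 (2020).
\bibitem{AR} P.~Alquier and J.~Ridgway, Ann. Statist. \textbf{48}, 1475 (2020).
\bibitem{NWGA} H.~D. Nguyen, J.~Westerhout, T.~Guilmeau, and J.~Arbel, \emph{Consistency of variational approximations under bounded Kullback--Leibler divergence}, arXiv:2606.13230.
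\bibitem{RS} T.~Randrianarisoa and B.~Szab\'o, \emph{Variational Gaussian processes for linear inverse problems}, arXiv:2311.00663.
\bibitem{ZJM} S.~Zu, J.~Jia, and D.~Meng, \emph{Consistency of variational inference for nonlinear inverse problems of partial differential equations}, arXiv:2409.18415.
\bibitem{GN} M.~Giordano and R.~Nickl, \emph{Consistency of Bayesian inference with Gaussian process priors in an elliptic inverse problem}, arXiv:1910.07343.
\bibitem{WT} B.~Wang and D.~M. Titterington, Neural Process. Lett. \textbf{20}, 151 (2004).
\bibitem{GJM} B.~Ghorbani, H.~Javadi, and A.~Montanari, \emph{An instability in variational inference for topic models}, Proc. ICML (2019).
\bibitem{EFK} T.~A. En{\ss}lin, M.~Frommert, and F.~S. Kitaura, Phys. Rev. D \textbf{80}, 105005 (2009).
\bibitem{Wen} F.~Wenzel \emph{et al.}, \emph{How good is the Bayes posterior in deep neural networks really?}, Proc. ICML (2020).
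\bibitem{ORSF} J.~Odgers, B.~Riegler, S.~Swaroop, and V.~Fortuin, \emph{Gaussian mean field variational inference can overestimate predictive variance}, arXiv:2606.25745.
\bibitem{FLE} P.~Frank, R.~Leike, and T.~A. En{\ss}lin, Entropy \textbf{23}, 853 (2021).
\bibitem{BCD} H.~Bahouri, J.-Y. Chemin, and R.~Danchin, \emph{Fourier Analysis and Nonlinear Partial Differential Equations} (Springer, 2011), Chap.~2.
\bibitem{BS} M.~Sh. Birman and M.~Z. Solomyak, \emph{Quantitative Analysis in Sobolev Imbedding Theorems and Applications to Spectral Theory} (AMS, 1980).
\bibitem{Ber} F.~A. Berezin, Math. USSR Izv. \textbf{6}, 1117 (1972).
\bibitem{Lieb} E.~H. Lieb, Commun. Math. Phys. \textbf{31}, 327 (1973).
\bibitem{Tal} M.~Talagrand, Geom. Funct. Anal. \textbf{6}, 587 (1996).
\bibitem{Doob} J.~L. Doob, \emph{Application of the theory of martingales}, in \emph{Le calcul des probabilit\'es et ses applications} (CNRS, 1949), p.~23.
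\bibitem{JJ} T.~S. Jaakkola and M.~I. Jordan, \emph{Improving the mean field approximation via the use of mixture distributions}, in \emph{Learning in Graphical Models} (Kluwer, 1998), p.~163.
\end{thebibliography}

\end{document}
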